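\documentclass[oneside,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\trim}{\mathrm{trim}}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\runin}[1]{\vspace{0.1in}\noindent{\bfseries #1}\ }

\title{List-Decodable Sparse Mean Estimation by Local Averaging}
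\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In list-decodable sparse mean estimation, a small fraction of a data set in $\R^d$ is drawn from a Gaussian with $k$-sparse mean, the other points are arbitrary, and the task is to output a short list that contains an approximation of the mean. Zeng and Shen showed that $\poly(k,\log d)$ samples suffice for an efficient algorithm. We give a short proof of their theorem, with better sample complexity and error. The algorithm filters no samples: it solves one convex program to learn a seminorm, and outputs weighted averages of the data around a few centers. The analysis rests on the first-order optimality condition of the program and on the triangle inequality for the seminorm.
\end{abstract}

\section{Introduction}

Estimating a mean from corrupted data is a basic problem of robust statistics. When most samples are clean, the mean of a high-dimensional Gaussian can be approximated in polynomial time \cite{DKK16,LRV16}. When only about an $\alpha\le\frac12$ fraction are clean, the outliers can imitate about $1/\alpha$ other Gaussians, so no single estimate can succeed. The \emph{list-decodable} model \cite{CSV17} therefore asks for $O(1/\alpha)$ estimates, one of which is accurate.

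If the mean is $k$-sparse, one hopes for an \emph{attribute-efficient} algorithm, whose sample size grows only poly-logarithmically with the dimension. Zeng and Shen \cite{ZS22} obtained one by adapting the multifilters of \cite{DKS18} to sparse polynomials. Independently, Diakonikolas, Kane, Karmalkar, Pensia and Pittas \cite{DKKPP22b} found a simpler approach, which filters pairs of samples and then rounds the surviving graph. Both proofs must account for the clean samples lost during filtering, and both need further combinatorial work to separate the candidate clusters. This suggests the following question.

\begin{quote}
Can the list be read off directly from the solution of a single convex program, with no loss in the guarantees?
\end{quote}

We show that it can.

\begin{theorem}[Main result]\label{thm:main}
Let $\alpha\in(0,\frac12]$, $\tau\in(0,1)$, and let $\ell\ge1$ and $1\le k\le d$ be integers. Let $T$ be a multiset in $\R^d$ with
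\[
\abs{T}\ \ge\ \frac1\alpha\Big(k\log\frac{3d}{\tau}\Big)^{2\ell}.
\]
Suppose that at least $2\alpha\abs T$ of its points are independent draws from $N(\mu,\I_d)$, where $\norm\mu_0\le k$. The other points are arbitrary and may depend on these draws. Then Algorithm~\ref{alg:main}, which is deterministic and uses polynomials of degree $2\ell$, runs in time $\poly(\abs T,d^\ell)$ and returns at most $1/\alpha$ vectors, each $k$-sparse. With probability at least $1-\tau$, one of them, $\hat\mu$, satisfies
\[
\norm{\hat\mu-\mu}_2=O\Big(\alpha^{-\frac1{2\ell}}\cdot\frac{\ell+\log\frac1\alpha}{\sqrt\ell}\Big).
\]
\end{theorem}

\begin{remark}
Theorem~\ref{thm:main} implies the main theorem of \cite{ZS22} for all values of the parameters. With the same degree $2\ell$ and a list of size $O(1/\alpha)$, that theorem assumes $\Omega\big(\ell^7k^{14\ell}\alpha^{-7}\log^{8\ell}\frac{\ell d}{\alpha\tau}\big)$ samples and gives error $\tilde O\big(\alpha^{-1/(2\ell)}\sqrt\ell\,(\ell+\log\frac1\alpha)\big)$. Its sample size exceeds ours because $1\le\log\frac{3d}\tau\le\log\frac{\ell d}{\alpha\tau}$ for $\ell\ge2$, and the same holds up to a constant factor for $\ell=1$. Our error bound is smaller by a factor of $\ell$ and hides no logarithms.
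\end{remark}

\begin{remark}
For $\ell=\lceil\log\frac1\alpha\rceil$ the error is $O(\log^{1/2}\frac1\alpha)$. This is the minimax rate \cite{DKS18}, which was attained in the sparse setting in \cite{DKKPP22b}.
\end{remark}

\subsection{Overview of Our Techniques}

The algorithm learns a notion of distance from the corrupted data and then averages nearby points. Its analysis has two steps.

\runin{Learning a seminorm.}
We use a convex family of polynomials $p$ of degree $2\ell$. It contains $(v\cdot u)^{2\ell}$ for every $k$-sparse unit vector $v$. For each member, $p^{1/(2\ell)}$ is a seminorm in which most clean samples lie within $O(\sqrt\ell)$ of $\mu$. No member can pull the clean samples apart, so we simply pick the one that spreads out the whole data set the most. Precisely, we minimize $\sum_{x\in T}\log Z_x$, where $Z_x$ is a soft count of the neighbors of $x$. The optimality condition says that in each sparse direction, \emph{on average over $x\in T$}, the neighbors of $x$ have a small $2\ell$-th moment about $x$.

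\runin{Comparing neighborhoods.}
Restricting this average to the clean samples costs a factor $1/\alpha$, which is the source of the rate $\alpha^{-1/(2\ell)}$. So each direction has a clean sample whose neighborhood is concentrated in that direction. We need one neighborhood that works for all directions at once, and the triangle inequality provides it: all points near $\mu$ have the same soft neighborhood, up to a factor $e^{O(\ell)}$ in the weights. That factor becomes a constant when we take the $2\ell$-th root.

\subsection{Related Works}

Efficient list-decodable mean estimation began with \cite{CSV17}. Higher moments were used to improve the error in \cite{DKS18}, through multifiltering, and in \cite{KSS18}, through sum-of-squares relaxations. Recent work in the dense setting trades list size for accuracy \cite{CCKL25} and adds differential privacy \cite{CSS26}.

\runin{Sparse means with a majority of outliers.}
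The proof in \cite{ZS22} combines VC bounds for sparse polynomials, an initial $L_\infty$ clustering, a tree of calls to basic, harmonic and multilinear multifilters, and a list reduction step. The simplest earlier argument we know, and the closest to ours, is that of \cite{DKKPP22b}; it was extended to all subgaussian distributions in \cite{DHPT24}. It runs a randomized filter on pairs, solving a sum-of-squares program in each round. It then transfers the moment bound to a graph defined by common neighbors, shows that a random neighborhood is dense in that graph, and prunes the neighborhood. From moments of order $2\ell$, its stated error is $\sqrt\ell\,\alpha^{-O(1/\ell)}$. We take from \cite{DKKPP22b} the idea of applying polynomials to differences of samples, which removes the unknown mean. We replace the filter by one derivative, Eq.~\eqref{eq:derivative}, and the graph rounding by the triangle inequality, and this yields the exact exponent $1/(2\ell)$ required by \cite{ZS22}.

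\runin{Other ingredients.}
For $\ell=1$ our feasible set is the sparse PCA relaxation of \cite{dEJL07}, used for robust estimation in \cite{BDLS17}. For larger $\ell$ it is a reduced form of the sum-of-squares relaxation of sparsity in \cite{DKKPP22a}. Pairing an $L_1$ bound with entrywise concentration also comes from \cite{BDLS17,DKKPP22a}. Norms that are roots of convex forms are studied in \cite{AdKH19}. Learning a metric from soft neighborhoods goes back to \cite{GRHS04}, with an unsupervised version in \cite{LB11}, and our local average is one step of mean shift \cite{FH75}. The greedy choice of centers is standard; \cite{ZS22} uses a similar step in the $L_\infty$-norm. To our knowledge, the use of the potential $\sum_x\log Z_x$ for list decoding, and its analysis, are new.

\subsection{Roadmap}

Section~\ref{sec:pre} introduces the polynomials and the condition we need on the clean samples. Section~\ref{sec:alg} gives the algorithm and its guarantees, and Section~\ref{sec:conclusion} concludes. The proofs are in the appendix. Apart from elementary facts, they use two textbook results, Gaussian hypercontractivity and the ellipsoid method, both stated in Appendix~\ref{app:useful}.

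\section{Preliminaries}\label{sec:pre}

{\bfseries Vectors and tensors.}\
A vector $v$ is $k$-sparse if its number of non-zero entries, $\norm v_0$, is at most $k$. The map $\trim_k$ zeroes all but $k$ entries of largest magnitude. For tensors, $\langle\cdot,\cdot\rangle$, $\norm\cdot_1$, $\norm\cdot_2$ and $\norm\cdot_\infty$ are taken entrywise. A tensor is symmetric if it is invariant under all permutations of its indices. We also regard a symmetric tensor $M$ of order $2\ell$ over $\R^d$ as a $d^\ell\times d^\ell$ matrix, which gives meaning to $\Tr M$ and $M\succeq0$.

\runin{Samples and computation.}
We write $n=\abs T$, and treat repeated points of a multiset as distinct elements. The letter $g$ denotes a draw from $N(0,\I_d)$. Logarithms are natural. Running time counts operations on real numbers.

\runin{Constants.}
Throughout the paper,
\begin{equation}\label{eq:params}
q=2\ell,\qquad \sigma=4\sqrt\ell,\qquad r=\Big\lceil\frac1q\log\frac1\alpha\Big\rceil,\qquad t=12\,r\sigma .
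\end{equation}
In particular, $r\ge1$ and $\alpha^{1/r}\ge e^{-q}$.

\subsection{Polynomials}

\begin{definition}[Test polynomials]
Let $\K$ be the compact convex set of symmetric order-$q$ tensors $M$ over $\R^d$ such that
\[
M\succeq0,\qquad \Tr M\le1,\qquad \norm M_1\le k^\ell .
\]
For $M\in\K$ and $u\in\R^d$, let $p_M(u)=\langle M,u^{\otimes q}\rangle$ and $\norm u_M=p_M(u)^{1/q}$.
\end{definition}

\begin{lemma}[Seminorms]\label{lem:seminorm}
For every $M\in\K$, the polynomial $p_M$ is non-negative and $\norm\cdot_M$ is a seminorm. If $v$ is a $k$-sparse unit vector, then $A=v^{\otimes q}$ belongs to $\K$ and $\norm u_A=\abs{v\cdot u}$.
\end{lemma}

\subsection{Representative Set and Good Set}

The analysis uses a single property of the clean samples.

\begin{definition}[Representative set, good set]
A multiset $S\subset\R^d$ is \emph{representative} if
\[
\frac1{\abs S}\sum_{x\in S}p_M(x-\mu)\le\sigma^q\qquad\text{for all }M\in\K .
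\]
The multiset $T$ is \emph{good} if it contains a representative $S$ with $\abs S\ge2\alpha n$.
\end{definition}

By Markov's inequality and $2^{-q}\le\frac14$, a representative set satisfies
\begin{equation}\label{eq:markov}
\abs{\{x\in S:\norm{x-\mu}_M>2\sigma\}}\le\tfrac14\abs S\qquad\text{for all }M\in\K .
\end{equation}
Since this holds for all $M$ simultaneously, it applies to an $M$ computed from the corrupted data.

\begin{proposition}[Sample complexity]\label{prop:sample}
A set of $s\ge(k\log\frac{3d}\tau)^{2\ell}$ independent draws from $N(\mu,\I_d)$ is representative with probability at least $1-\tau$.
\end{proposition}

\section{Main Algorithm and Performance Guarantees}\label{sec:alg}

Algorithm~\ref{alg:main} has three steps: it learns a seminorm, picks the centers of disjoint balls that each hold many samples, and averages around each center. Everything in this section is deterministic.

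\subsection{Overview of Local Averaging}

For $M\in\K$ and $x,y\in T$, define
\begin{equation}\label{eq:weights}
a_M(u)=t^q+p_M(u),\qquad Z_x=\sum_{y\in T}a_M(x-y)^{-r},\qquad W_{xy}=\frac{a_M(x-y)^{-r-1}}{Z_x}.
\end{equation}
Here $Z_x$ is the soft count of the neighbors of $x$, and $W_{xy}>0$ is the weight that $x$ gives to $y$. Both depend on $M$. Our potential is
\[
F(M)=\sum_{x\in T}\log Z_x .
\]
It is convex on $\K$, because each $-r\log a_M(x-y)$ is convex in $M$, and log-sum-exp is convex and increasing in each argument. For $A\in\K$, the chain rule gives
\begin{equation}\label{eq:derivative}
\frac{d}{d\eta}F\big(M+\eta(A-M)\big)\Big|_{\eta=0}=r\big(Q_M(M)-Q_M(A)\big),\quad\text{where }\ Q_M(A)=\sum_{x,y\in T}W_{xy}\,p_A(x-y).
\end{equation}
Moreover $Q_M(M)\le n$, since $p_M\le a_M$ and $\sum_yW_{xy}\,a_M(x-y)=1$ for each $x$. At a minimizer $M$ of $F$ over $\K$ the derivative is non-negative, so $Q_M(A)\le n$ for all $A\in\K$. We allow a constant factor of slack so that approximate minimization suffices.

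\begin{definition}[Balanced tensor]
A tensor $M\in\K$ is \emph{balanced} if $Q_M(A)\le4n$ for all $A\in\K$.
\end{definition}

\begin{lemma}[Running time]\label{lem:compute}
For every $T$, a balanced tensor can be computed in time $\poly(n,d^\ell,\ell,r)$ by one run of the ellipsoid method on $F$.
\end{lemma}

\begin{algorithm}[t]
\caption{Main Algorithm: List Decoding by Local Averaging}
\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Samples $T\subset\R^d$, parameter $\alpha\in(0,\frac12]$, sparsity $k$, integer $\ell\ge1$.
\STATE Approximately minimize $F$ to obtain a balanced $M\in\K$, and form the weights \eqref{eq:weights}.
\STATE Let $B_x=\{y\in T:\norm{x-y}_M\le4\sigma\}$. Starting from $\calC=\emptyset$, scan the points $x\in T$, and add $x$ to $\calC$ if $\abs{B_x}\ge\alpha n$ and $B_x$ is disjoint from $B_c$ for all $c\in\calC$.
\RETURN $\{\trim_k(m_c):c\in\calC\}$, where $m_c=\sum_{y\in T}W_{cy}\,y\,\big/\sum_{y\in T}W_{cy}$.
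\end{algorithmic}
\end{algorithm}

\subsection{Analysis of Local Averaging}

We first find a center that is close to $\mu$ in the learned seminorm.

\begin{lemma}[Centers]\label{lem:centers}
In Algorithm~\ref{alg:main}, $\abs\calC\le1/\alpha$. If $T$ is good, then some $c\in\calC$ has $\norm{c-\mu}_M\le10\sigma$.
\end{lemma}

Such a center may be an outlier, far from $\mu$ in Euclidean distance. This does no harm, because only its weights are used, and they are comparable to those of most clean samples.

\begin{lemma}[Weights]\label{lem:weights}
Let $M\in\K$ and $c,x\in T$.
\begin{enumerate}
\item If $\norm{c-x}_M\le12\sigma$, then $W_{cy}\le e^{3q}\,W_{xy}$ for all $y\in T$.
\item If $\abs{B_c}\ge\alpha n$, then $\sum_{y\in T}W_{cy}\ge(e^2t)^{-q}$.
\end{enumerate}
\end{lemma}

For each sparse direction, balancedness supplies a clean sample whose neighborhood has a small moment in that direction. Lemma~\ref{lem:weights} transfers the bound to $c$ and gives the following.

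\begin{proposition}[Local average]\label{prop:average}
Suppose that $T$ is good, $M$ is balanced, and $c\in\calC$ has $\norm{c-\mu}_M\le10\sigma$. Then $\abs{v\cdot(m_c-\mu)}\le3e^5\,t\,\alpha^{-1/q}$ for every $k$-sparse unit vector $v$.
\end{proposition}

Theorem~\ref{thm:main} follows by hard thresholding; see Appendix~\ref{app:main}.

\section{Conclusion and Future Work}\label{sec:conclusion}

One convex program followed by local averaging suffices for attribute-efficient list-decodable mean estimation. Gaussianity enters only through Proposition~\ref{prop:sample}, so the analysis covers any representative set of clean samples. Our error exceeds $\sqrt\ell\,\alpha^{-1/(2\ell)}$ by the factor $r$, which is logarithmic in $1/\alpha$ for constant $\ell$. It would be interesting to know whether another potential removes this factor with an equally short analysis.

\appendix

\section{Omitted Proofs from Section~\ref{sec:pre}}

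\subsection{Proof of Lemma~\ref{lem:seminorm}}

\begin{proof}
Since $M\succeq0$, we have $p_M(u)=(u^{\otimes\ell})^\top Mu^{\otimes\ell}\ge0$. By the symmetry of $M$, the second derivative of $p_M$ at $u$ in a direction $w$ equals $q(q-1)\,z^\top Mz\ge0$, where $z=u^{\otimes(\ell-1)}\otimes w$. Thus $p_M$ is convex, and $\{u:p_M(u)\le1\}$ is a symmetric convex neighborhood of the origin. Its Minkowski functional is a seminorm, and by homogeneity this functional is $p_M^{1/q}$.

The tensor $A=v^{\otimes q}$ is symmetric and positive semidefinite, with $\Tr A=\norm v_2^q=1$ and $\norm A_1=\norm v_1^q\le k^\ell$. Finally, $p_A(u)=(v\cdot u)^q$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sample}}

\begin{proof}
We use that $\E g_1^{2j}=(2j-1)!!\le j^j$, by the AM--GM inequality. Let $S$ be the set of draws, let $\Lambda=\log\frac{3d}\tau>1$, and put
\[
\Delta=\frac1s\sum_{x\in S}(x-\mu)^{\otimes q}-\E g^{\otimes q}.
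\]
Each entry $\Delta_I$ is a polynomial of degree $q$ in independent standard Gaussians. By independence and H\"older's inequality, $\E\Delta_I^2\le\frac1s\E g_1^{2q}\le q^q/s$. Lemma~\ref{lem:hyper} with $m=\Lambda+1$ gives
\[
(\E\abs{\Delta_I}^m)^{1/m}\le\Lambda^\ell q^\ell/\sqrt s\le(q/k)^\ell .
\]
By Markov's inequality, $\abs{\Delta_I}>e^q(q/k)^\ell$ has probability at most $e^{-qm}\le(\tau/d)^q$. There are $d^q$ entries, so $\norm\Delta_\infty\le(2e^2\ell/k)^\ell$ with probability at least $1-\tau$.

Assume this event and let $M\in\K$. Wick's formula writes $\langle M,\E g^{\otimes q}\rangle$ as a sum over the $(q-1)!!$ pairings of the indices, and by symmetry each pairing contributes $\Tr M$. Hence
\[
\frac1s\sum_{x\in S}p_M(x-\mu)\le(q-1)!!\,\Tr M+\norm M_1\norm\Delta_\infty\le\ell^\ell+(2e^2\ell)^\ell\le(16\ell)^\ell=\sigma^q. \qedhere
\]
\end{proof}

\section{Analysis of Algorithm~\ref{alg:main}}

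When $T$ is good, $S\subseteq T$ denotes a representative set with $\abs S\ge2\alpha n$.

\subsection{Proof of Lemma~\ref{lem:centers}}

\begin{proof}
The balls $B_c$ with $c\in\calC$ are disjoint and have at least $\alpha n$ elements each, so $\abs\calC\le1/\alpha$. If $T$ is good, then by \eqref{eq:markov} at least $\alpha n$ points $x\in S$ satisfy $\norm{x-\mu}_M\le2\sigma$. Fix one such $x$. Its ball $B_x$ contains all of them, so $\abs{B_x}\ge\alpha n$. By the greedy rule, $B_x$ meets $B_c$ for some $c\in\calC$, possibly $c=x$. Then $\norm{c-\mu}_M\le4\sigma+4\sigma+2\sigma$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:weights}}

\begin{proof}
The number $a_M(u)^{1/q}$ is the $L_q$-norm of the pair $(t,\norm u_M)$. So it is at least $t$, and it changes by at most $\norm{u-u'}_M$ when $u$ is replaced by $u'$. Since $12\sigma=t/r$,
\begin{equation}\label{eq:ratio}
a_M(u')\le(1+1/r)^q\,a_M(u)\le e^{q/r}a_M(u)\qquad\text{whenever }\norm{u-u'}_M\le12\sigma .
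\end{equation}

For the first part, apply \eqref{eq:ratio} to $c-y$ and $x-y$ in both orders. This gives $a_M(c-y)^{-r-1}\le e^{2q}a_M(x-y)^{-r-1}$ for all $y$, and $Z_c\ge e^{-q}Z_x$. Dividing gives the claim.

For the second part, \eqref{eq:ratio} with $u=0$ shows that $a_M(c-y)\le(et)^q$ for $y\in B_c$. Hence $Z_c/n\ge\alpha(et)^{-qr}$. By Jensen's inequality, $\frac1n\sum_ya_M(c-y)^{-r-1}\ge(Z_c/n)^{1+1/r}$. Therefore
\[
\sum_{y\in T}W_{cy}\ge(Z_c/n)^{1/r}\ge\alpha^{1/r}(et)^{-q}\ge(e^2t)^{-q}. \qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:average}}

\begin{proof}
Fix $v$, and recall that $v^{\otimes q}\in\K$. Applying \eqref{eq:markov} to $M$ and to $v^{\otimes q}$, we find at least $\frac12\abs S\ge\alpha n$ points $x\in S$ with
\[
\norm{x-\mu}_M\le2\sigma\qquad\text{and}\qquad\abs{v\cdot(x-\mu)}\le2\sigma .
\]
The sum $Q_M(v^{\otimes q})$ has non-negative terms and is at most $4n$, so one of these points satisfies
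\[
\sum_{y\in T}W_{xy}\,(v\cdot(y-x))^q\le\frac4\alpha .
\]
This point has $\norm{c-x}_M\le12\sigma$. By Jensen's inequality and the two parts of Lemma~\ref{lem:weights},
\[
(v\cdot(m_c-x))^q\le\frac{\sum_yW_{cy}\,(v\cdot(y-x))^q}{\sum_yW_{cy}}\le(e^2t)^q\cdot e^{3q}\cdot\frac4\alpha .
\]
Taking $q$-th roots, $\abs{v\cdot(m_c-\mu)}\le2e^5t\,\alpha^{-1/q}+2\sigma\le3e^5t\,\alpha^{-1/q}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:compute}}

We saw after \eqref{eq:derivative} that an exact minimizer of $F$ is balanced. Here we check that an approximate one suffices. We work in a shrunken copy of $\K$, so that the precision needed does not depend on the magnitude of the outliers.

\begin{proof}
{\em The domain.} The tensor $\Gamma=\E g^{\otimes q}$ has non-negative entries, so $\norm\Gamma_1=\E(\sum_ig_i)^q=(q-1)!!\,d^\ell$. Put $\rho=1/(2\norm\Gamma_1)$ and $M_0=\rho\Gamma$. We claim that $M_0+H\in\K$ for every symmetric $H$ with $\norm H_2\le\rho$. First, $\Tr(M_0+H)\le\norm{M_0+H}_1\le\frac12+d^\ell\rho\le1$. Second, positive semidefiniteness need only be tested on symmetric order-$\ell$ tensors $z$. For these, $z^\top\Gamma z=\E\langle z,g^{\otimes\ell}\rangle^2\ge\norm z_2^2$, because the degree-$\ell$ Hermite component of $\langle z,g^{\otimes\ell}\rangle$ has second moment $\ell!\,\norm z_2^2$. Since $\abs{z^\top Hz}\le\rho\norm z_2^2$, the claim follows.

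So $\K'=\frac12(M_0+\K)$ is a subset of $\K$ that contains a ball of radius $\rho/2$ in the space of symmetric tensors. It lies in the unit ball, as $\norm M_2\le\Tr M$ for $M\succeq0$. It has a polynomial-time separation oracle, since each of the three constraints of $\K$ has one. Also $p_{M_0}(u)=\norm u_2^q/(2d^\ell)$, so with $\beta=4d^\ell$,
\begin{equation}\label{eq:sandwich}
\norm u_2^q/\beta\le p_M(u)\le\norm u_2^q\qquad\text{for all }M\in\K' .
\end{equation}
Consequently $F$ varies by at most $nr\log\beta$ on $\K'$. By Lemma~\ref{lem:ellipsoid} with $\epsilon=1/(8r\beta^2\log\beta)$, we find in the stated time an $M\in\K'$ with
\begin{equation}\label{eq:approx}
F(M)<\min_{\K'}F+\frac n{4\beta^2}.
\end{equation}

{\em Balancedness.} Let $A\in\K$ and $A'=\frac12(M_0+A)\in\K'$, and put $f(\eta)=F(M+\eta(A'-M))$ for $\eta\in[0,1]$. Along this segment each $a(x-y)$ is affine in $\eta$, and $\abs{a'}\le\beta a$ by \eqref{eq:sandwich}. Hence $f''\le\sum_xZ_x''/Z_x\le nr(r+1)\beta^2$. If we had $f'(0)\le-rn$, then $\eta=1/((r+1)\beta^2)$ would give
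\[
f(\eta)-f(0)\le-\frac{rn\eta}2\le-\frac n{4\beta^2},
\]
contradicting \eqref{eq:approx}. So $f'(0)>-rn$, and \eqref{eq:derivative} yields $Q_M(A')\le Q_M(M)+n\le2n$. Since $p_A\le2p_{A'}$, we conclude that $Q_M(A)\le4n$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
The output vectors are $k$-sparse, and there are at most $1/\alpha$ of them by Lemma~\ref{lem:centers}. The polynomials $p_M$ with which the algorithm tests the data have degree $2\ell$. The assumption on $n$ implies $1/\alpha\le n$ and $\ell=O(\log n)$. So the first step takes time $\poly(n,d^\ell)$ by Lemma~\ref{lem:compute}, and the other two steps are direct computations within the same bound.

By Proposition~\ref{prop:sample}, with probability at least $1-\tau$ the Gaussian draws form a representative set. In that case $T$ is good, whatever the other points are. Lemma~\ref{lem:centers} then provides a center $c$ to which Proposition~\ref{prop:average} applies. By Lemma~\ref{lem:trim} and \eqref{eq:params},
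\[
\norm{\trim_k(m_c)-\mu}_2\le9e^5\,t\,\alpha^{-1/q}=O\Big(\alpha^{-\frac1{2\ell}}\sqrt\ell\,\Big(1+\frac1\ell\log\frac1\alpha\Big)\Big). \qedhere
\]
\end{proof}

\section{Useful Lemmas}\label{app:useful}

\begin{lemma}[Hard thresholding; see Fact~2.2 of \cite{DKKPP22b}]\label{lem:trim}
If $\mu$ is $k$-sparse and $\abs{v\cdot(m-\mu)}\le\delta$ for all $k$-sparse unit vectors $v$, then $\norm{\trim_k(m)-\mu}_2\le3\delta$.
\end{lemma}

\begin{proof}
Let $I$ be the set of coordinates kept by $\trim_k$, and let $J$ be a set of $k$ coordinates containing the support of $\mu$. Subscripts denote restriction. As $\abs{J\setminus I}=\abs{I\setminus J}$, we have $\norm{m_{J\setminus I}}_2\le\norm{m_{I\setminus J}}_2=\norm{(m-\mu)_{I\setminus J}}_2\le\delta$. Hence
\[
\norm{\trim_k(m)-\mu}_2\le\norm{(m-\mu)_I}_2+\norm{(m-\mu)_{J\setminus I}}_2+\norm{m_{J\setminus I}}_2\le3\delta. \qedhere
\]
\end{proof}

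\begin{lemma}[Hypercontractivity; Theorem~9.21 and Section~11.1 of \cite{OD14}]\label{lem:hyper}
If $Y$ is a polynomial of degree at most $q$ in independent standard Gaussians and $m\ge2$ is real, then $(\E\abs Y^m)^{1/m}\le(m-1)^{q/2}(\E Y^2)^{1/2}$.
\end{lemma}

\begin{lemma}[Ellipsoid method; Theorem~2.4 of \cite{Bub15}]\label{lem:ellipsoid}
Let $X$ be a compact convex subset of the unit ball of $\R^D$ that contains a ball of radius $\rho$ and is given by a separation oracle. Let $f$ be convex and differentiable on $X$, with an oracle for its value and gradient. For $\epsilon\in(0,1)$, the ellipsoid method finds $x\in X$ with $f(x)-\min_Xf\le\epsilon\,(\max_Xf-\min_Xf)$, using $\poly(D,\log\frac2{\rho\epsilon})$ oracle calls and operations.
\end{lemma}

\end{document}
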